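\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Multilevel Diversity Coding with Secure Regeneration: The Exact Tradeoff Near the MBR Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multilevel diversity coding with secure regeneration (MDC-SR), files with different recovery thresholds are stored on $n$ nodes. A failed node is repaired exactly from $d$ helpers, and the repair data of any $\ell$ nodes must reveal nothing about the files. The minimum-bandwidth-regeneration (MBR) point of this problem is known. We determine the storage-bandwidth tradeoff in a neighborhood of that point, for all $n>d\geq2$, all $\ell<d$ and all message rates, without assuming linearity. Either the MBR point is the only corner point, or the boundary leaves it along a segment of explicit slope, on an initial part of which separate coding is optimal. For $\ell\geq(d-1)/3$ this gives the whole tradeoff region. The converse rests on a weighting lemma that treats all messages at once.
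\end{abstract}

\section{Introduction}\label{sec:Intro}
A distributed storage system has to keep its files readable and to replace lost nodes cheaply. The \emph{regenerating code (RC)} model of Dimakis et al.\ \cite{Dimakis} captures both needs. Each of $n$ nodes stores an amount $\alpha$, any $k$ nodes determine the file, and any $d$ nodes can rebuild another one by sending an amount $\beta$ each. Under exact repair, the cut-set bound on $(\alpha,\beta)$ is attained at the \emph{minimum-bandwidth-regeneration (MBR)} point \cite{RSK}, but not everywhere \cite{Tian433}. The determinant and cascade codes of Elyasi and Mohajer \cite{Det,Cascade} are now known to be optimal among linear codes \cite{TianLin}. Among all codes, they are optimal for $k=d$ \cite{TianKD}, for $k=3$ \cite{Sasidharan} and for $k=4$ \cite{Mohajer}.

Tian and Liu \cite{TianLiu} extended the model to \emph{multilevel diversity coding with regeneration (MDC-R)}, in which there is one file for each recovery threshold. The simplest scheme for this problem is \emph{separate coding}, which gives each file its own RC. Mixing the files can do strictly better \cite{TianLiu}, but it gains nothing at the MBR point \cite{ShaoCISS}.

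A \emph{secure regenerating code (SRC)} \cite{Pawar} stores a single file and hides it from an eavesdropper who collects the repair data of $\ell$ nodes. Shah, Rashmi and Kumar \cite{SRK} constructed SRCs of minimum bandwidth. The tradeoff may or may not have further corner points \cite{ShaoSRC}. Ye et al.\ \cite{Ye} showed that for $k=d=n-1$ it has none exactly when $\ell\geq(d-1)/4$, and they gave a sufficient condition for $k<d$. SRCs with $k=d$ and arbitrary $n$ were constructed in \cite{SecDet}.

Shao, Liu, Tian and Shen \cite{Source} combined the two extensions into \emph{multilevel diversity coding with secure regeneration (MDC-SR)}. They proved that separate coding attains the MBR point, by exhibiting two outer bounds through it. One bounds $\beta$, and the other bounds $\alpha+c\beta$ with $c=d(d-\ell)-\ell$. In \cite{New} they showed that $c=d(d-1)/2$ is also valid. These bounds locate the MBR point. They do not say how much storage can be saved by a little extra bandwidth, or whether mixing the files helps to save it.

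We answer both questions by finding the smallest valid $c$ for every tuple of message rates. It depends only on which files are present, and it never exceeds $d-1$. If it is zero, the MBR point determines the whole region. If it is positive, separate coding meets the new bound along a segment of positive length. In the RC case, the bound is the first segment of the cascade tradeoff, here proved for all $(n,k,d)$ without assuming linearity.

The converse uses the collections of stored and repair data that appear in \cite{Source,ShaoSRC,Ye}, together with a one-step version of the exchange lemma of \cite{Source}. We keep track of the slack in each exchange step. The messages force certain sums of these slacks to be large, while $\alpha$ and $\beta$ limit certain other sums. The new ingredient is a \emph{weighting lemma}, which produces one sum of both kinds at no loss.

Section~\ref{sec:PF} fixes the model and recalls the known bounds. Section~\ref{sec:Main} states the results, Section~\ref{sec:Proof} proves them, and Section~\ref{sec:Con} discusses what is left open. The weighting lemma is proved in the Appendix.

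\emph{Notation.} We write $[i:j]=\{i,\ldots,j\}$ and $x^+=\max(x,0)$. Random variables are set in sans-serif type. For a finitely supported real sequence $a$, put $\ip{a}{F}=\sum_pa(p)F(p)$. The \emph{mass} of $a$ is $\sum_pa(p)$, and its \emph{moment} is $\sum_ppa(p)$. The unit mass at $p$ is $\delta_p$, and $\Gamma$ is the shift $(\Gamma a)(p)=a(p-1)$.

\section{The MDC-SR Problem}\label{sec:PF}
We use the model of \cite{Source}, with $n>d\geq2$ and $0\leq\ell<d$. The messages $\sM_{\ell+1},\ldots,\sM_d$ and a key $\mathsf{K}$ are independent and uniform on finite sets, and $B_k=H(\sM_k)$. We call $k$ the \emph{level} of $\sM_k$. Node $i$ stores a function $\sW_i$ of the messages and the key. When a set $\mathcal{B}$ of $d$ nodes repairs a node $i\notin\mathcal{B}$, each $h\in\mathcal{B}$ sends a function $\sS^{\mathcal{B}}_{h\to i}$ of $\sW_h$. The logarithms of the alphabet sizes of the stored and the transmitted variables are $\alpha$ and $\beta$. Let $\sS_{\to i}$ collect the variables $\sS^{\mathcal{B}}_{h\to i}$ over all $\mathcal{B}$ and $h$. A code must have three properties:
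\begin{itemize}
\item \emph{message recovery:} the contents of any $k$ nodes determine $\sM_k$, for each $k\in[\ell+1:d]$;
\item \emph{node regeneration:} $(\sS^{\mathcal{B}}_{h\to i}:h\in\mathcal{B})$ determines $\sW_i$, for all $\mathcal{B}$ and $i\notin\mathcal{B}$;
\item \emph{repair secrecy:} $(\sS_{\to i}:i\in\mathcal{E})$ is independent of $(\sM_{\ell+1},\ldots,\sM_d)$ whenever $|\mathcal{E}|=\ell$.
\end{itemize}
Dividing $B_k$, $\alpha$ and $\beta$ by $\sum_kB_k$ gives $\bar B_k$, $\bar\alpha$ and $\bar\beta$. The closure of the set of normalized tuples of all codes is $\mathcal{R}_{n,d,\ell}$. Its section at a fixed $\bar B=(\bar B_{\ell+1},\ldots,\bar B_d)$ is the \emph{tradeoff region} $\mathcal{R}_{n,d,\ell}(\bar B)$. The case $\ell=0$ is the MDC-R problem, and the case $\bar B_k=1$ is the $(n,k,d,\ell)$ SRC problem.

For $0\leq i<j\leq d$, define
\begin{equation}
T(i,j)=\sum_{p=i}^{j-1}(d-p),\qquad \mu(i,j)=\frac{1}{T(i,j)}\sum_{p=i}^{j-1}p(d-p),
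\end{equation}
and let $T(j,j)=0$. Our $T(\ell,k)$ is written $T_{d,k,\ell}$ in \cite{Source}. Put
\[
\beta_0=\sum_{k=\ell+1}^d\frac{\bar B_k}{T(\ell,k)}.
\]
For every $(n,k,d,\ell)$, the SRC of \cite{SRK} attains $(d/T(\ell,k),1/T(\ell,k))$. Separate coding with these SRCs attains $(d\beta_0,\beta_0)$. By \cite[Theorem~1]{Source}, every point of $\mathcal{R}_{n,d,\ell}(\bar B)$ satisfies
\begin{align}
\bar\beta&\geq\beta_0,\label{eq:hor}\\
\bar\alpha+c\bar\beta&\geq(d+c)\beta_0\label{eq:slope}
\end{align}
with $c=d(d-\ell)-\ell$. Hence $(d\beta_0,\beta_0)$ is the MBR point. By \cite[Eq.~(10)]{New}, one may also take $c=d(d-1)/2$. Given \eqref{eq:hor}, the bound \eqref{eq:slope} becomes stronger as $c$ decreases.

\section{Main Results}\label{sec:Main}
For $k\in[\ell+1:d]$, let
\begin{equation}
c_k=\left(\frac{T(1,k)}{\mu(\ell,k)}-d\right)^+,\label{eq:ck}
\end{equation}
with the convention $c_1=0$ when $\ell=0$.

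\begin{thm}\label{thm}
Let $n>d\geq2$ and $0\leq\ell<d$. Fix any normalized message-rate tuple $\bar B$, and put
\[
c^*=\max\{c_k:\bar B_k>0\}.
\]
Every $(\bar\alpha,\bar\beta)\in\mathcal{R}_{n,d,\ell}(\bar B)$ satisfies
\begin{equation}
\bar\alpha+c^*\bar\beta\geq(d+c^*)\sum_{k=\ell+1}^d\frac{\bar B_k}{T(\ell,k)}.\label{eq:main}
\end{equation}
No smaller nonnegative coefficient is valid. More precisely:
\begin{itemize}
\item[1)] If $c^*=0$, then $\mathcal{R}_{n,d,\ell}(\bar B)=\{(\bar\alpha,\bar\beta):\bar\alpha\geq d\beta_0,\ \bar\beta\geq\beta_0\}$, and separate coding achieves the whole region.
\item[2)] If $c^*>0$, choose $k$ with $\bar B_k>0$ and $c_k=c^*$, and let
\[
\varepsilon=\frac{\bar B_k\,\mu(\ell,k)}{T(\ell,k)\,(d-1-\mu(\ell,k))}>0.
\]
A pair with $\bar\beta\leq\beta_0+\varepsilon$ lies in $\mathcal{R}_{n,d,\ell}(\bar B)$ if and only if it satisfies \eqref{eq:hor} and \eqref{eq:main}. Separate coding achieves all such pairs.
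\end{itemize}
\end{thm}

Thus, near the MBR point, the best use of extra bandwidth is to spend all of it on one file. The following corollary gives two consequences that hold for all message rates.

\begin{coro}\label{coro}
Let $n>d\geq2$ and $0\leq\ell<d$, and let $\bar B$ be arbitrary.
\begin{itemize}
\item[1)] We have $c^*\leq d-1$, so $\bar\alpha+(d-1)\bar\beta\geq(2d-1)\beta_0$ throughout the region. If $\ell=0$ and $\bar B_2>0$, then $c^*=d-1$.
\item[2)] If $\ell\geq(d-1)/3$, then $c^*=0$, and separate coding achieves the whole tradeoff region.
\end{itemize}
\end{coro}

For $d\geq3$, the coefficient $c^*$ is strictly below those of \cite{Source} and \cite{New}. Indeed, both of these exceed $d-1$ when $\ell\leq d-2$, and for $\ell=d-1$ both are positive while $c^*=0$.

For example, if $d=6$ and $\ell=1$, then
\[
(c_2,c_3,c_4,c_5,c_6)=\left(0,\tfrac3{13},\tfrac6{11},\tfrac8{15},\tfrac37\right),
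\]
whereas the earlier coefficients are $29$ and $15$. With all five files present, the slope is set by the middle level $k=4$. With only $\sM_6$ present, \eqref{eq:main} reads $7\bar\alpha+3\bar\beta\geq3$. This is the line through the two corner points $(2/5,1/15)$ and $(3/8,1/8)$ of the $(7,6,6,1)$ SRC problem \cite{ShaoSRC}.

Next take $(n,d,\ell)=(4,3,0)$ and $\bar B=(0,1/3,2/3)$. The theorem gives $\bar\alpha+2\bar\beta\geq8/9$ and shows that separate coding is optimal for $\bar\alpha\geq1/2$. Separate coding is strictly suboptimal for $5/12<\bar\alpha<1/2$ \cite{TianLiu}. Hence the range in part~2) of the theorem cannot be enlarged in general.

Two further special cases connect the theorem to known results. First,
\[
c_d=\frac{d\,(d-4\ell-1)^+}{2(d+2\ell-1)},
\]
which vanishes exactly from the threshold of \cite{Ye} onward. Second, for $\ell=0$ and $\bar B_k=1$ with $k\geq2$, the bound \eqref{eq:main} is the line through the cascade points of modes $1$ and $2$. This agrees with \cite{TianKD} for $k=d$, with \cite{Mohajer} for $k=4$, and with \cite{TianLin} for linear codes.

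\section{Proof of the Main Results}\label{sec:Proof}
The converse starts from two standard reductions and a family of entropies, all of which are also used in \cite{Source}.

\begin{itemize}
\item[1)] \emph{Number of nodes.} Any $d+1$ nodes of a code form a code with the same $B_k$, $\alpha$ and $\beta$. So we take $n=d+1$ in the converse and omit the helper set from the notation.
\item[2)] \emph{Symmetry.} Stacking independent copies of a code, one for each permutation of the nodes, preserves its normalized parameters \cite{Tian433}. So we assume that all joint entropies, including those that involve messages, are invariant under relabeling the nodes.
\item[3)] \emph{The entropy array.} For $0\leq p\leq j\leq d$, let
\[
\sY_{j,p}=(\sS_{\to1},\ldots,\sS_{\to p},\sW_{p+1},\ldots,\sW_j),\qquad F_j(p)=H(\sY_{j,p}).
\]
The collection $\sY_{j,p}$ determines $\sW_1,\ldots,\sW_j$. It carries the same information as $\mathsf{U}^{(j-p,j)}$ in \cite{Source}. Define
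\[
G_j(p)=\frac{F_{j+1}(p+1)-F_j(p)}{d-j}\quad(p\leq j<d),\qquad G_d(p)=0,
\]
and define the \emph{slacks}
\[
E_j(p)=G_{j-1}(p)-G_j(p)\qquad(0\leq p<j\leq d).
\]
\end{itemize}

\subsection{Technical Lemmas}

\begin{lemma}\label{lem:array}
Each $F_j$ is nondecreasing and concave on $[0:j]$, the function $F_d$ is constant, and every slack $E_j(p)$ is nonnegative. The same holds if all entropies are conditioned on a fixed set of messages.
\end{lemma}

\begin{IEEEproof}
By symmetry and node regeneration, for $p<j$,
\[
F_j(p+1)-F_j(p)=H(\sS_{\to j}\mid\sW_1,\ldots,\sW_j,\sS_{\to1},\ldots,\sS_{\to p}).
\]
This is nonnegative and nonincreasing in $p$. It vanishes for $j=d$, since $d$ nodes determine the last node and hence all repair data.

Let $p<j\leq d$ and $\sY=\sY_{j-1,p}$. Everything sent by the nodes in $[1:j-1]$ is a function of $\sY$, so symmetry gives
\[
G_{j-1}(p)=\frac{H(\sS_{j\to d+1},\ldots,\sS_{d\to d+1}\mid\sY)}{d-j+1}.
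\]
In particular $E_d(p)\geq0$. For $j<d$,
\[
G_{j-1}(p)\stackrel{(a)}{\geq}\frac{H(\sS_{j+1\to d+1},\ldots,\sS_{d\to d+1}\mid\sY)}{d-j}
\stackrel{(b)}{\geq}\frac{H(\sS_{j+1\to d+1},\ldots,\sS_{d\to d+1}\mid\sY,\sW_j)}{d-j}=G_j(p).
\]
Step $(a)$ uses the symmetry among the nodes in $[j:d]$ and Han's inequality \cite{Han}, by which the average entropy per variable of the $r$-element subsets is nonincreasing in $r$. Step $(b)$ adds a conditioning variable. Conditioning on messages affects none of these steps.
\end{IEEEproof}

The inequality $E_j(p)\geq0$ is a one-step version of the exchange lemma of \cite{Source}. The next lemma bounds the message sizes by these slacks.

\begin{lemma}\label{lem:msg}
For every $m\in[\ell+1:d]$,
\begin{align}
\sum_{k=\ell+1}^mB_k&\leq\sum_{j=\ell+1}^m\sum_{p=\ell}^{j-1}(d-p)E_j(p),\label{eq:msg1}\\
\sum_{k=\ell+1}^mB_k&\leq\sum_{j=\ell+1}^mT(\ell,j)E_j(p)\qquad\text{for each }p\in[0:\ell].\label{eq:msg2}
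\end{align}
\end{lemma}

\begin{IEEEproof}
Let $\sM=(\sM_{\ell+1},\ldots,\sM_m)$. Let $G'$ be the array $G$ computed conditionally on $\sM$, and let $D_j(p)=I(\sY_{j,p};\sM)$. Each $D_j$ is nondecreasing. Repair secrecy gives $D_\ell=0$, and message recovery gives $D_j=H(\sM)$ for $j\geq m$. In particular $G'_m=G_m$.

Take any integers $p_i\in[0:i]$, $i\in[\ell:m]$, with $p_{i+1}\leq p_i+1$. Then
\begin{align*}
H(\sM)&=\sum_{i=\ell}^{m-1}\bigl(D_{i+1}(p_{i+1})-D_i(p_i)\bigr)
\stackrel{(a)}{\leq}\sum_{i=\ell}^{m-1}(d-i)\bigl(G_i(p_i)-G'_i(p_i)\bigr)\\
&\stackrel{(b)}{\leq}\sum_{i=\ell}^{m-1}(d-i)\bigl(G_i(p_i)-G_m(p_i)\bigr)
=\sum_{j=\ell+1}^m\sum_{i=\ell}^{j-1}(d-i)E_j(p_i).
\end{align*}
Here $(a)$ uses $D_{i+1}(p_{i+1})\leq D_{i+1}(p_i+1)$, and $(b)$ uses $G'_i(p_i)\geq G'_m(p_i)$ from Lemma~\ref{lem:array}. The choice $p_i=i$ gives \eqref{eq:msg1}, and the choice $p_i=p$ gives \eqref{eq:msg2}.
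\end{IEEEproof}

We shall average each $E_j$ against a probability distribution $a_j$ on $[0:j-1]$. Given such distributions $a_1,\ldots,a_d$, put
\begin{equation}
\nu_j=\frac{a_j-a_{j+1}}{d-j}\quad(1\leq j<d),\qquad\zeta_j=\nu_j-\Gamma\nu_{j-1}\quad(2\leq j<d).\label{eq:zeta}
\end{equation}
For a sequence $\zeta$ on $[0:j]$, write $\zeta\preceq0$ if $\ip{\zeta}{F}\leq0$ for every nondecreasing concave $F$ on $[0:j]$. Given $\theta$, call a level $m\in[\ell+1:d]$ \emph{admissible} if
\begin{equation}
\theta\,T(1,m)\leq\mu(\ell,m).\label{eq:adm}
\end{equation}

\begin{lemma}[Weighting lemma]\label{lem:weight}
For every $\theta\in(0,1/d]$ there are probability distributions $a_j$ on $[0:j-1]$, $j\in[1:d]$, with the following properties.
\begin{itemize}
\item[(i)] $a_2(1)\geq\theta(d-1)$.
\item[(ii)] $\zeta_j\preceq0$ for all $j\in[2:d-1]$.
\item[(iii)] For each admissible $m$ there is a number $\chi_m$ such that $a_m(p)=\chi_m(d-p)$ for $p\in[\ell:m-1]$. Moreover, $a_j(p)\geq a_m(p)$ whenever $\ell<j\leq m$ and $p<j$.
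\end{itemize}
\end{lemma}

This lemma involves no entropies, and its proof is in the Appendix.

\subsection{The Proof}
Fix $\theta\in(0,1/d]$ and distributions as in Lemma~\ref{lem:weight}. The next two propositions bound the same sum of slacks from above and from below.

\begin{prop}\label{prop:up}
$\displaystyle\sum_{j=1}^d\ip{a_j}{E_j}\leq\theta\alpha+(1-\theta d)\beta$.
\end{prop}

\begin{IEEEproof}
By the definition of $G_j$, we have $\ip{a_j-a_{j+1}}{G_j}=\ip{\Gamma\nu_j}{F_{j+1}}-\ip{\nu_j}{F_j}$. Summing by parts twice,
\begin{align*}
\sum_{j=1}^d\ip{a_j}{E_j}&=G_0(0)-\sum_{j=1}^{d-1}\ip{a_j-a_{j+1}}{G_j}\\
&=G_0(0)+\ip{\nu_1}{F_1}+\sum_{j=2}^{d-1}\ip{\zeta_j}{F_j}-\ip{\Gamma\nu_{d-1}}{F_d}\\
&\stackrel{(a)}{\leq}G_0(0)-\frac{a_2(1)}{d-1}\bigl(F_1(1)-F_1(0)\bigr)\\
&\stackrel{(b)}{\leq}\theta F_1(0)+(1-\theta d)\,\frac{F_1(1)}{d}.
\end{align*}
In $(a)$, the terms $\ip{\zeta_j}{F_j}$ are nonpositive by (ii) and Lemma~\ref{lem:array}. The last term vanishes because $F_d$ is constant and $\nu_{d-1}$ has mass zero. Step $(b)$ uses (i) and $G_0(0)=F_1(1)/d$. Finally, $F_1(0)\leq\alpha$ and $F_1(1)\leq d\beta$.
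\end{IEEEproof}

\begin{prop}\label{prop:low}
If $\cK$ is a nonempty set of admissible levels, then $\displaystyle\sum_{k\in\cK}\frac{B_k}{T(\ell,k)}\leq\sum_{j=1}^d\ip{a_j}{E_j}$.
\end{prop}

\begin{IEEEproof}
For $m\in\cK$ and $p<\ell$, put $\xi_m(p)=a_m(p)/T(\ell,m)$. Since $a_m$ has mass one,
\begin{equation}
\chi_m+\sum_{p<\ell}\xi_m(p)=\frac1{T(\ell,m)}.\label{eq:mass}
\end{equation}
Let $m'$ be the successor of $m$ in $\cK$. If there is none, read $\chi_{m'}$ and $\xi_{m'}$ as zero. By (iii), $\chi_m\geq\chi_{m'}$ and $\xi_m(p)\geq\xi_{m'}(p)$. Multiply \eqref{eq:msg1} by $\chi_m-\chi_{m'}$ and \eqref{eq:msg2} by $\xi_m(p)-\xi_{m'}(p)$, and add the results over $m\in\cK$ and $p<\ell$.

On the left, all coefficients are nonnegative. By \eqref{eq:mass}, the coefficient of $B_k$ for $k\in\cK$ telescopes to $1/T(\ell,k)$. On the right, fix $j\in[\ell+1:\max\cK]$, and let $m$ be the least element of $\cK$ with $m\geq j$. The coefficient of $E_j(p)$ is $\chi_m(d-p)$ if $p\geq\ell$, and $T(\ell,j)\xi_m(p)$ if $p<\ell$. In both cases it is at most $a_m(p)$, and $a_m(p)\leq a_j(p)$ by (iii). Since all slacks are nonnegative, the claim follows.
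\end{IEEEproof}

For tightness we need one more SRC. It has the storage and bandwidth of the mode-$2$ cascade code \cite{Cascade}. We build it by adding stored symbols to the mode-$2$ determinant code \cite{Det}, described by multilinear algebra in the manner of \cite{Moulin}. For $k=d$, the secure parameters below are those of \cite{ShaoSRC,SecDet}.

\begin{prop}\label{prop:code}
For $\ell<k\leq d<n$ and $\ell\leq d-2$, over every sufficiently large finite field there is a linear $(n,k,d,\ell)$ SRC whose parameters, in field symbols, are
\[
\alpha=d(d-1)-T(1,k),\qquad\beta=d-1,\qquad B_k=T(\ell,k)\bigl(d-1-\mu(\ell,k)\bigr).
\]
\end{prop}

\begin{IEEEproof}
Let $U=\mathbb{F}^d$, let $u_1,\ldots,u_n\in U$ be distinct Vandermonde vectors, and let $V$ be the span of the last $d-k$ coordinate vectors. Any $d$ of the $u_i$ form a basis of $U$, and any $k$ of them span $U$ together with $V$. Let $L$ be the quotient of $U\otimes\Lambda^2U$ by the span of all elements
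\[
x\otimes(y\wedge z)+y\otimes(z\wedge x)+z\otimes(x\wedge y).
\]
Write $[x,y,z]$ for the class of $x\otimes(y\wedge z)$. Then
\begin{equation}
[x,u,y]-[y,u,x]=[u,x,y].\label{eq:jac}
\end{equation}
With brackets of subspaces denoting spans, define
\[
W_i=[u_i,U,U]+[V,u_i,V],\qquad S_{h\to i}=[u_h,u_i,U],\qquad R_i=[U,u_i,U],
\]
and let $R_{\mathcal{A}}=\sum_{i\in\mathcal{A}}R_i$.

We have $S_{h\to i}\subseteq W_h$ and $\dim S_{h\to i}\leq d-1$. By \eqref{eq:jac}, $[x,u_i,y]$ is symmetric in $x$ and $y$ modulo $[u_i,U,U]$. Hence
\[
\dim W_i\leq\binom d2+\binom{d-k+1}2=d(d-1)-T(1,k).
\]
The spaces $S_{h\to i}$ of any $d$ helpers span $R_i$, and $R_i\supseteq W_i$ by \eqref{eq:jac}. If $|\mathcal{A}|=k$ and $i\in\mathcal{A}$, then $R_i$ is spanned by $[V,u_i,V]$ and by the spaces $[u_h,u_i,U]$ and $[U,u_i,u_h]$ with $h\in\mathcal{A}$. The last of these lies in $W_h+W_i$ by \eqref{eq:jac}. Therefore $\sum_{i\in\mathcal{A}}W_i=R_{\mathcal{A}}$.

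To find $\dim R_{\mathcal{A}}$ for $|\mathcal{A}|=m\leq d$, extend $(u_i:i\in\mathcal{A})$ to a basis of $U$. The relations that define $L$ are alternating in $x,y,z$, so there is one relation for each triple of basis vectors. Thus $L$ is a direct sum of two-dimensional spaces, one for each pair and one for each triple of basis vectors. For $i\in\mathcal{A}$, the space $R_i$ is the sum of those whose pair or triple contains $u_i$. Counting them gives
\[
\dim R_{\mathcal{A}}=r_m:=\sum_{p=0}^{m-1}(d-p)(d-p-1).
\]
Note that $r_k-r_\ell$ is the stated value of $B_k$.

Choose a linear map $\varphi=(\varphi_1,\varphi_2):L\to\mathbb{F}^{B_k}\times\mathbb{F}^{r_\ell}$ such that $\varphi$ is bijective on every $R_{\mathcal{A}}$ with $|\mathcal{A}|=k$, and $\varphi_2$ is bijective on every $R_{\mathcal{E}}$ with $|\mathcal{E}|=\ell$. Each condition asks that a nonzero polynomial in the entries of $\varphi$ does not vanish, so all of them can be met over a large field. Take $\sM_k$ and $\mathsf{K}$ uniform on the two factors, and associate with $w\in L$ the symbol $\varphi_1(w)\cdot\sM_k+\varphi_2(w)\cdot\mathsf{K}$. Node $i$ stores the symbols of a basis of $W_i$, and helper $h$ sends it those of a basis of $S_{h\to i}$.

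Regeneration follows from the inclusions above, and any $k$ nodes recover $(\sM_k,\mathsf{K})$. The eavesdropper's view is a function of the symbols of a basis of $R_{\mathcal{E}}$. These symbols are uniform for each value of $\sM_k$, which proves secrecy.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm}]
Let $\cK=\{k:\bar B_k>0\}$ and $\theta=1/(d+c^*)$. By \eqref{eq:ck}, every level in $\cK$ is admissible. Propositions~\ref{prop:up} and~\ref{prop:low} give
\[
\alpha+c^*\beta\geq(d+c^*)\sum_{k\in\cK}\frac{B_k}{T(\ell,k)}
\]
for every code, whatever the sizes of its other messages. After normalization this inequality passes to the closure, which proves \eqref{eq:main}. Part~1) follows from \eqref{eq:hor}, \eqref{eq:main} and the achievability of the MBR point.

For part~2), write $\mu=\mu(\ell,k)$. Since $c_k>0$, we have $\ell\leq\mu<T(1,k)/d\leq(d-1)/2$. Thus $\varepsilon>0$, and Proposition~\ref{prop:code} applies. Use that code for $\sM_k$ and the codes of \cite{SRK} for the other messages. Relative to the MBR point, this changes $(\bar\alpha,\bar\beta)$ by
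\[
\frac{\bar B_k}{T(\ell,k)}\left(\frac{d(d-1)-T(1,k)}{d-1-\mu}-d,\ \frac{d-1}{d-1-\mu}-1\right)=(-c^*\varepsilon,\ \varepsilon).
\]
Space sharing between the two codes for $\sM_k$ attains equality in \eqref{eq:main} for every $\bar\beta\in[\beta_0,\beta_0+\varepsilon]$. This proves part~2), and it shows that \eqref{eq:slope} fails for $c<c^*$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{coro}]
By Lemma~\ref{lem:num} in the Appendix, the ratio $(\mu(i,j+1)-\mu(i,j))/(d-j)$ is nondecreasing in $j$. At $j=i+1$ it equals $1/(2(d-i)-1)$. Hence
\begin{equation}
\mu(i,k)\geq i+\frac{T(i+1,k)}{2(d-i)-1}.\label{eq:mulow}
\end{equation}
In particular $\mu(\ell,k)\geq\mu(0,k)\geq T(1,k)/(2d-1)$, with equality for $\ell=0$ and $k=2$. This proves part~1).

For part~2), put $N=d-\ell$, so that $N\leq2\ell+1$. By \eqref{eq:mulow},
\[
d\mu(\ell,k)-T(1,k)\geq\frac{\ell(\ell+1)}2-(N-\ell-1)\frac{T(\ell+1,k)}{2N-1}.
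\]
Here $N-\ell-1\leq\ell$. Since $T(\ell+1,k)\leq N(N-1)/2$, the last fraction is at most $N/4\leq(\ell+1)/2$. So the right side is nonnegative, and $c_k=0$ for every $k$.
\end{IEEEproof}

\section{Concluding Remarks}\label{sec:Con}
We have determined the MDC-SR tradeoff near the MBR point for all message rates, and shown that separate coding achieves it there. When $c^*=0$, this describes the whole region. The converse uses only Shannon-type inequalities.

When $c^*>0$, the theorem does not describe the region for $\bar\beta>\beta_0+\varepsilon$, and it does not say where the first segment ends. Codes that mix the files can matter in that range \cite{TianLiu}. The later segments in \cite{TianKD,Mohajer} were proved with conditional copies of the stored variables. It would be interesting to know whether that technique can be combined with Lemma~\ref{lem:msg}.

\appendix[Proof of the Weighting Lemma]
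The distribution $a_j$ will be proportional to $d-p$ on a window that ends at $j-1$. The left end of the window advances just enough to keep the moment of $a_j$ at least $\theta T(1,j)$. This suffices unless an inadmissible level precedes an admissible one. In that case we replace part of the sequence by a bridge.

For any sequence of distributions, let $\bar a_j$ be the moment of $a_j$, and put $\vartheta_j=(\bar a_{j+1}-\bar a_j)/(d-j)$. Then $\zeta_j$ has mass zero and moment $\vartheta_{j-1}-\vartheta_j$. Our sequences will satisfy
\begin{equation}
\theta\leq\vartheta_1\leq\cdots\leq\vartheta_{d-1}.\label{eq:slopes}
\end{equation}
This gives (i), and it makes the moment of every $\zeta_j$ nonpositive.

\subsection{Two Elementary Lemmas}
For $0\leq i<j<d$, let $\tau(i,j)=(\mu(i,j+1)-\mu(i,j))/(d-j)$.

\begin{lemma}\label{lem:num}
Write $t=j-i$ and $v=d-j$. Whenever the terms are defined:
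\begin{itemize}
\item[(a)] $\tau(i,j)\leq\tau(i,j+1)$;
\item[(b)] $0<\mu(i+1,j)-\mu(i,j)\leq2/3$ and $\mu(i+1,j+1)-\mu(i,j)\geq2/3$;
\item[(c)] if $v\geq2$ and $t\geq2v+1$, then $\tau(i,j)T(1,j)\geq\mu(i,j)$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
With $w=2v+t$, direct summation gives
\[
T(i,j)=\frac{t(w+1)}2,\qquad\mu(i,j)=i+\frac{t-1}2-\frac{t^2-1}{6(w+1)},\qquad\tau(i,j)=\frac{2(3v+2t+1)}{3w(w+1)}.
\]
Part (a) reduces to $2(3v+2t)\geq w-1$. The two differences in (b) equal
\[
\frac23-\frac{2v(v+1)}{3w(w+1)}\qquad\text{and}\qquad1-\frac{t^2-1}{3(w^2-1)}.
\]

Under the hypotheses of (c), the formulas give $\tau(i,j)T(i,j)\geq7t/12$ and $\mu(i,j)\leq i+5(t-1)/12$. With $x=i-1$, we also have $T(1,j)=T(i,j)+x(v+t)+x(x+1)/2$. Therefore
\[
\frac{24\,T(i,j)}t\bigl(\tau(i,j)T(1,j)-\mu(i,j)\bigr)\geq7x^2+(2t-10v-5)x+(2t-7)(w+1).
\]
Since $|2t-10v-5|\leq3t$ and $t\geq5$, the discriminant of this quadratic is at most $9t^2-28t(2t-7)<0$.
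\end{IEEEproof}

\begin{lemma}\label{lem:test}
Let $0\leq i<j<d$, $t=j-i$ and $v=d-j$. Let $\zeta$ be supported on $[i:j]$, with mass zero and nonpositive moment. Then $\zeta\preceq0$ in each of the following cases.
\begin{itemize}
\item[(a)] There are $p_1\leq p_2$ in $[i:j]$ such that $\zeta(p)\leq0$ for $p_1<p<p_2$ and $\zeta(p)\geq0$ for $p\notin[p_1:p_2]$. This always holds if $t=1$.
\item[(b)] We have $t\geq2$, and there is a function $\phi(p)=A(d-p+1)-C$ with $C\geq0$ such that:
\begin{itemize}
\item[(b1)] $\zeta(p)=\phi(p)$ for $p\in[i+2:j-1]$;
\item[(b2)] $\zeta(i)\geq0$ or $\zeta(i+1)\leq\phi(i+1)$;
\item[(b3)] either $A\leq0$, or both $t\leq2v+4$ and $\zeta(j)\geq C(v+1)/2$.
\end{itemize}
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Let $F$ be nondecreasing and concave. In case (a), there is a nondecreasing affine function $\Lambda$ that equals $F$ at $p_1$ and $p_2$, is at most $F$ between them, and is at least $F$ elsewhere. Then $\ip{\zeta}{F}\leq\ip{\zeta}{\Lambda}\leq0$.

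In case (b), suppose first that $\phi(i+1)\leq0$. Since $C\geq0$, we then have $\phi\leq0$ on $[i+1:j-1]$. By (b1) and (b2), case (a) applies with $p_2=j$ and with $p_1=i+1$ or $p_1=i$.

Otherwise $A>C/(v+t)\geq0$. The second alternative of (b3) then holds, and
\[
\zeta(j-z)\geq-C\,\frac{t-1-z}{v+t}\qquad(z\in[1:t-2]).
\]
For each $y\in[1:t-1]$, it follows that
\begin{align*}
\frac1y\sum_p(p-j+y)^+\zeta(p)&\geq\zeta(j)-\frac C{v+t}\sum_{z=1}^{t-2}\left(1-\frac z{t-1}\right)(t-1-z)\\
&\geq C\left(\frac{v+1}2-\frac{(t-2)(2t-3)}{6(v+t)}\right)\geq0.
\end{align*}
The last step uses $t-2\leq2(v+1)$ and $2(2t-3)\leq3(v+t)$. On $[i:j]$, the function $F$ is a nondecreasing affine function minus a nonnegative combination of the functions $(p-j+y)^+$. Hence $\ip{\zeta}{F}\leq0$.
\end{IEEEproof}

\subsection{The Window Sequence}
For integers $0\leq i<j\leq d$, let
\[
\sigma_{i,j}=\sum_{p=i}^{j-1}(d-p)\delta_p,\qquad\chi(i,j)=\frac1{T(i,j)},\qquad\pi_{i,j}=\chi(i,j)\,\sigma_{i,j}.
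\]
Extend $\pi_{u,j}$, $\chi(u,j)$, $\mu(u,j)$ and $\tau(u,j)$ to real $u\in[0,j-1]$ by linear interpolation in $u$. Then $\pi_{u,j}$ is a probability distribution with moment $\mu(u,j)$. Both $\mu(u,j)$ and $\chi(u,j)$ are strictly increasing in $u$. With $i=\lfloor u\rfloor$, the support of $\pi_{u,j}$ is $[i:j-1]$, and
\begin{equation}
\pi_{u,j}(i)\leq\chi(u,j)(d-i),\qquad\pi_{u,j}(p)=\chi(u,j)(d-p)\quad(i<p<j).\label{eq:shape}
\end{equation}
The first relation is an equality when $u$ is an integer. A probability distribution of the shape \eqref{eq:shape} is determined by $j$ and the factor $\chi$.

Set $u_1=0$. For $j<d$, let $u_{j+1}$ be the least $u\in[u_j,j]$ with $\mu(u,j+1)\geq\theta T(1,j+1)$. It exists because $\mu(j,j+1)=j$ and $\theta\leq1/d$. Put
\[
a_j=\pi_{u_j,j},\qquad\chi_j=\chi(u_j,j),\qquad i_j=\lfloor u_j\rfloor.
\]
Say that step $j$ \emph{moves} if $u_{j+1}>u_j$. In that case $\bar a_{j+1}=\theta T(1,j+1)$. At the first step $j$ that does not move, we have $\bar a_j=\theta T(1,j)$, and so $\tau(u_j,j)\geq\theta$. By Lemma~\ref{lem:num}(a), no later step moves. Thus $\vartheta_j=\theta$ on an initial run of moving steps, and $\vartheta_j=\tau(u_j,j)$ with $u_j$ constant afterwards. This proves \eqref{eq:slopes}.

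\emph{Monotonicity.} We claim that for $j<d$,
\begin{equation}
\chi_{j+1}\leq\chi_j,\qquad i_{j+1}\leq i_j+1,\qquad a_{j+1}(p)\leq a_j(p)\quad(p<j).\label{eq:mono}
\end{equation}
The first two statements are clear if step $j$ does not move. Suppose that it moves, and let $v=d-j$. Note that $\chi_j\leq1/(v+1)$. Remove mass $\chi_jv$ from $a_j$, starting at the left end, and place it at $j$. The result has the shape \eqref{eq:shape}, so it is $\pi_{u',j+1}$ for the $u'$ with $\chi(u',j+1)=\chi_j$.

For $p<j$, the mass carried from $[0:p]$ to the right of $p$ is
\[
\min\Bigl(\chi_jv,\ \sum_{p'\leq p}a_j(p')\Bigr)\geq\frac vd\,a_j(p),
\]
because $a_j(p)\leq\chi_jd$. Summing over $p$ shows that the moment grows by at least $v/d\geq\theta v$. Hence $u_{j+1}\leq u'$, and $\chi_{j+1}\leq\chi_j$. If $i_j+1<j$, then $a_j(i_j)+a_j(i_j+1)>\chi_jv$, so some mass remains in $[0:i_j+1]$. This gives $i_{j+1}\leq i_j+1$, which is trivial if $i_j+1=j$.

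The third statement of \eqref{eq:mono} is trivial for $p<i_j$, and it follows from \eqref{eq:shape} for $p>i_j$. For $p=i=i_j$, we have $a_j(i)=(i+1-u_j)\pi_{i,j}(i)$ and $a_{j+1}(i)=(i+1-u_{j+1})^+\pi_{i,j+1}(i)$. Neither factor increases.

\emph{Property (ii).} Fix $j\in[2:d-1]$, and let $i=i_j$, $t=j-i$ and $v=d-j$. By \eqref{eq:mono}, $\zeta_j$ is supported on $[i:j]$. We may assume that $t\geq2$, and we verify the conditions of Lemma~\ref{lem:test}(b). Let $\kappa_j=(\chi_j-\chi_{j+1})/(d-j)\geq0$. By \eqref{eq:shape} and \eqref{eq:mono}, condition (b1) holds with
\[
A=\kappa_j-\kappa_{j-1},\qquad C=\kappa_j.
\]
Also $\zeta_j(j)=\chi_j-\chi_{j+1}=Cv\geq C(v+1)/2$.

For (b2) there are three cases.
\begin{itemize}
\item If $i_{j-1}=i$, then $\zeta_j(i)=(a_j(i)-a_{j+1}(i))/v\geq0$.
\item If $i_{j-1}=i-1$ and $i_{j+1}=i$, then
\[
\zeta_j(i+1)-\phi(i+1)=\frac{a_j(i)-\chi_j(d-i)}{v+1}\leq0.
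\]
\item If $i_{j-1}=i-1$ and $i_{j+1}=i+1$, then $\zeta_j(i)=a_j(i)/v-a_{j-1}(i-1)/(v+1)$. This is nonnegative because
\[
a_j(i)=1-\chi_jT(i+1,j)\geq1-\chi_{j-1}T(i,j-1)=a_{j-1}(i-1).
\]
\end{itemize}

For (b3), let $u=u_{j-1}$. If step $j-1$ does not move, neither does step $j$. Then, for $h=j-1$ and $h=j$, the number $\kappa_h$ is the same convex combination of the values $1/(T(i',h)T(i',h+1))$ with $i'\in\{\lfloor u\rfloor,\lceil u\rceil\}$. These values decrease in $h$, so $A\leq0$.

If step $j-1$ moves, then
\begin{equation}
\mu(u,j-1)=\theta T(1,j-1)\qquad\text{and}\qquad\tau(u,j-1)<\theta.\label{eq:moving}
\end{equation}
Suppose that $t\geq2v+5$. Since $\lceil u\rceil\leq i+1$, Lemma~\ref{lem:num}(c) applies to both $(\lfloor u\rfloor,j-1)$ and $(\lceil u\rceil,j-1)$. It gives $\tau(u,j-1)T(1,j-1)\geq\mu(u,j-1)$. As $T(1,j-1)>0$, this contradicts \eqref{eq:moving}. So $t\leq2v+4$, and (ii) is proved.

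\emph{Property (iii).} Suppose that all levels in $[\ell+1:m]$ are admissible. Starting from $u_{\ell+1}\leq\ell$, induction and \eqref{eq:adm} give $u_m\leq\ell$. Then (iii) holds for $m$ by \eqref{eq:shape} and \eqref{eq:mono}. This proves the lemma unless an inadmissible level precedes an admissible one.

\subsection{The Bridge}
The level $\ell+1$ is admissible because $\theta\leq1/d$. The increments of $\mu(\ell,j)-\theta T(1,j)$ in $j$ are $(d-j)(\tau(\ell,j)-\theta)$. By Lemma~\ref{lem:num}(a), the inadmissible levels therefore form an interval. It remains to treat the case in which this interval is $[g+1:k-1]$, where $g$ and $k$ are admissible and $g+2\leq k\leq d$. Write $T=T(\ell,k)$.

The window sequence has $u_g\leq\ell<u_{g+1}$. So step $g$ moves, and with \eqref{eq:mono} we obtain
\[
\bar a_g=\theta T(1,g),\qquad i_g\in\{\ell-1,\ell\},\qquad\chi_g\geq\chi(\ell,g+1)>1/T.
\]
Consequently $b=a_g-\sigma_{\ell,g}/T$ is nonnegative, and $y=Tb/T(g,k)$ is a probability distribution on $[i_g:g-1]$. Let $\bar y$ be its moment.

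For $s=r+f$, with $r\geq0$ an integer and $0\leq f<1$, define the fractional shift $\Gamma_s=(1-f)\Gamma^r+f\Gamma^{r+1}$. For $j\in[g:k-1]$, let $s_j=\mu(j,k)-\mu(g,k)$. By Lemma~\ref{lem:num}(b), the increments of $s_j$ lie in $[0,2/3]$. Keep $a_1,\ldots,a_g$, and redefine
\begin{equation}
a_j=\frac{\sigma_{\ell,j}+T(j,k)\,\Gamma_{s_j}y}{T}\quad(g\leq j<k),\qquad a_j=\pi_{\ell,j}\quad(k\leq j\leq d).\label{eq:bridge}
\end{equation}
This agrees with the old $a_g$, and each $a_j$ is a probability distribution on $[0:j-1]$. Property (iii) is unchanged for $m\leq g$. It holds for $m\geq k$ with $\chi_m=1/T(\ell,m)$, since $a_j\geq\sigma_{\ell,j}/T(\ell,m)$ for every $j\in[\ell+1:m]$.

Put $\vartheta=(\mu(g,k)-\bar y)/T$. From \eqref{eq:bridge},
\[
\bar a_j=\mu(\ell,k)-\vartheta\,T(j,k)\qquad(g\leq j\leq k).
\]
Thus $\vartheta_j=\vartheta$ for $g\leq j<k$. Since $k$ is admissible and $\bar a_g=\theta T(1,g)$, we have $\vartheta\geq\theta$. Hence
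\begin{equation}
\bar a_j\geq\theta T(1,j)>\mu(\ell,j)\qquad(g<j<k).\label{eq:above}
\end{equation}
Taking $j=k-1$ gives $\vartheta<\tau(\ell,k-1)$. Together with Lemma~\ref{lem:num}(a), this proves \eqref{eq:slopes} for the new sequence.

Property (ii) is unchanged for $j<g$. For $j>k$, it follows from the argument given above for steps that do not move, with $u=\ell$. Three cases remain.

\emph{Case 1: $j=g\geq2$.} Let $i=i_g$, $t=g-i$ and $v=d-g\geq2$. We may assume that $t\geq2$, and we again use Lemma~\ref{lem:test}(b). Put
\[
T'=T(g,k),\qquad\chi'=\chi_g-\frac1T,\qquad e=s_{g+1}\left(\frac1v-\frac1{T'}\right)\geq0.
\]
Since $s_{g+1}\leq2/3$ and $T'\leq v(v+1)/2$,
\begin{equation}
3e+\frac1{T'}\leq\frac2v-\frac1{T'}\leq\frac2{v+1}.\label{eq:e}
\end{equation}
From \eqref{eq:bridge},
\[
\nu_g=-\frac{\delta_g}T+\frac b{T'}+e\,(b-\Gamma b),
\]
and $b(p)=\chi'(d-p)$ for $i<p<g$. So (b1) holds with $A=\chi'/T'-\kappa_{g-1}$ and $C=\chi'(e+1/T')$. By \eqref{eq:e},
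\[
\zeta_g(g)=\chi'\bigl(1-e(v+1)\bigr)\geq C(v+1)/2.
\]
As $g$ is admissible and $g+1$ is not, we have $\tau(\ell,g)<\theta$, and hence $\tau(\ell,g)T(1,g)<\mu(\ell,g)$. Lemma~\ref{lem:num}(c) then gives $g-\ell\leq2v$. Thus $t\leq2v+1$, and (b3) holds.

For (b2), if $i_{g-1}=i$, then $\zeta_g(i)=b(i)(e+1/T')\geq0$. If $i_{g-1}=i-1$, let $D=\chi_g(d-i)-a_g(i)\geq0$. Then $\chi'(d-i)-b(i)\leq D$, and \eqref{eq:e} gives
\[
\zeta_g(i+1)-\phi(i+1)=e\bigl(\chi'(d-i)-b(i)\bigr)-\frac D{v+1}\leq0.
\]

\emph{Case 2: $g<j<k$.} Extend a concave $F$ on $[0:j]$ piecewise linearly, so that $\ip{\Gamma_s\delta_p}{F}=F(p+s)$. The terms $\sigma_{\ell,\cdot}$ in \eqref{eq:bridge} contribute nothing to $\zeta_j$. Hence $T\ip{\zeta_j}{F}$ is the average, over $p$ distributed according to $y$, of
\[
\frac{T(j,k)F(x_j)-T(j+1,k)F(x_{j+1})}{d-j}-\frac{T(j-1,k)F(x_{j-1}+1)-T(j,k)F(x_j+1)}{d-j+1}.
\]
Here $x_h=p+s_h$, and the term with coefficient $T(k,k)=0$ is omitted. For affine $F$, both fractions equal $F(j+p-\mu(g,k))$, and the expression vanishes. We may therefore subtract from $F$ its chord over $[x_j,x_j+1]$. The two terms with positive coefficients then vanish. The other terms are nonpositive, because $x_{j+1}$ and $x_{j-1}+1$ lie in $[x_j,x_j+1]$.

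\emph{Case 3: $j=k<d$.} Here \eqref{eq:bridge} gives
\[
T\zeta_k=\pi_{\ell,k+1}-\Gamma_sy,\qquad s=s_{k-1}+1.
\]
We first show that $y(p)/(d-p)$ is nondecreasing for $p\leq g-1$. It is constant on $[\ell:g-1]$ and zero below $i_g$, so only the case $i_g=\ell-1$ needs an argument. By \eqref{eq:bridge} and \eqref{eq:above}, $\bar y+s_{g+1}>\mu(\ell,g+1)$. Lemma~\ref{lem:num}(b) then gives $\bar y>\mu(\ell-1,g)$. Both $y$ and $\pi_{\ell-1,g}$ are mixtures of $\delta_{\ell-1}$ and $\pi_{\ell,g}$. So $y$ puts less weight on $\ell-1$ than $\pi_{\ell-1,g}$ does, as required.

Let $r=\lfloor s\rfloor\geq1$. The distribution $\Gamma_sy$ is supported on $[\ell:g+r]$. For $r'\in\{r,r+1\}$, the ratio
\[
\frac{y(p-r')}{d-p}=\frac{y(p-r')}{d-p+r'}\cdot\frac{d-p+r'}{d-p}
\]
is nondecreasing on $[\ell:g+r-1]$. Hence $\zeta_k(p)/(d-p)$ is nonincreasing on that interval. Also $\zeta_k(p)\geq0$ for $p>g+r$. The points at which $\zeta_k$ is negative therefore form an interval, and Lemma~\ref{lem:test}(a) applies.

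This establishes (ii) in all cases and finishes the proof of Lemma~\ref{lem:weight}.

\end{document}
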